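# Learning Causal Graphs with Intervention Quotas

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-adaptive learning of a causal graph with a known chordal skeleton, when each variable has a quota on the number of experiments that may intervene on it. Let $L$ be the number of experiments required by the hardest clique. For quotas in $\{0,\infty\}$, Kocaoglu, Dimakis and Vishwanath showed that $L+1$ experiments suffice whenever learning is possible, and that the optimum can be computed efficiently. We determine how far this extends to arbitrary quotas. (a) Whenever learning is possible, $L+3$ experiments suffice, and some instance needs $L+3$ if and only if $L\ge 24$. (b) The smallest such instance has $2^{2^{(\eta+o(1))L}}$ variables, where $\eta=0.9594\ldots$ is the binary entropy of the inverse square of the golden ratio. (c) The optimum is NP-hard to compute, but a randomized polynomial time algorithm comes within one experiment of it.

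## 1 Introduction

An experiment on a causal system randomizes a set of variables and reveals the directions of the edges between that set and its complement. Designs with few experiments use the same variable many times. To learn a complete graph on $2^m$ variables in $m$ experiments, some variable has to be randomized in every one of them. This may be unacceptable, for instance if a reagent is scarce or a component tolerates only a few manipulations.

Kocaoglu, Dimakis and Vishwanath [9, Theorem 2] treat the extreme form of this constraint, in which some variables can never be intervened on. Their answer is local: the whole graph needs at most one more experiment than its hardest clique. It is also efficiently computable. We ask what remains of these two properties when each variable $v$ may be intervened on at most $b(v)$ times.

**Problem 1:** How many more experiments can a chordal skeleton need than its hardest clique?

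**Problem 2:** How many variables does it take to produce the worst case?

**Problem 3:** How close to the optimum can a polynomial time algorithm get?

The answer to the first problem is three. The main part of the work is the example for which two extra experiments fail. It is doubly exponentially large, and we show that this is unavoidable, with the same constant in the top exponent. For the third problem we give a randomized algorithm that uses at most one experiment more than the optimum, and we show that finding the optimum is NP-hard. Section 3 states the results and relates them to earlier work. All proofs are in the appendices.

## 2 Notation and Terminology

### 2.1 Skeletons and Separating Systems

As in [9], the skeleton $G=(V,E)$ is chordal, and all experiments are chosen in advance. We write $n=|V|$, and $\omega(X)$ for the clique number of $G[X]$. Logarithms are binary. We use standard properties of chordal graphs [7]. They have at most $n$ maximal cliques, which can be arranged in a clique tree. Each $G[X]$ can be colored with $\omega(X)$ colors in polynomial time. Joining a clique to a chordal graph preserves chordality, as does gluing two chordal graphs along a clique.

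Interventions $I_1,\dots,I_m\subseteq V$ learn every causal graph with skeleton $G$ if and only if each edge has exactly one endpoint in some $I_j$ ([9, Theorem 1], proved in [10]). Label each vertex with its membership vector in $\{0,1\}^m$. The condition then says that adjacent vertices have different labels.

### 2.2 Quotas and the Clique Bound

An *instance* is a chordal graph with quotas $b:V\to\{0,1,2,\dots\}\cup\{\infty\}$. Let $V_t=\{v:b(v)\le t\}$. We require $V_0$ to be independent, since otherwise learning is impossible. A *design* is a labeling as above in which the label of $v$ has Hamming weight at most $b(v)$. Let $m^*\le n$ be the least number of experiments in a design.

Put $B(m,t)=\sum_{i\le t}\binom mi$, which is $0$ for $t<0$ and $2^m$ for $t\ge m$. Number the labels $1,2,\dots,2^m$ in order of weight. A design with $m$ experiments is then a proper coloring in which each $v$ has color at most $B(m,b(v))$. The *clique bound* is
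$$L=\min\{m:\ \omega(V_t)\le B(m,t)\text{ for all }0\le t\le\infty\}.$$
A clique is best colored in order of increasing quota. Hence $L$ is the largest optimum over the cliques of $G$, and $L\le m^*$.

## 3 Summary of Contributions

### 3.1 Block Partitions and a Worst-Case Skeleton

Let $k_0\le\dots\le k_T$ be positive integers and $c_0\le\dots\le c_T$ nonnegative integers. A *block partition* divides $\{0,\dots,T\}$ into intervals. Its *load at $t$* is the sum of $k_u$ over the blocks $[s,u]$ with $s\le t$. It is *admissible* if its load at $t$ is at most $c_t$ for every $t$. It is enough to check this at the first element of each block.

We define an instance $H_T=H(k_0,\dots,k_T)$ recursively. The instance $H_0$ is a clique of $k_0$ vertices of quota $0$. For $H_T$, start from a clique $Q$ of $k_T$ vertices of quota $T$. For every $A\subseteq Q$ of size $k_T-k_{T-1}$, add a new copy of $H_{T-1}$ and join it completely to $A$.

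Call a proper coloring *$c$-bounded* if each $v$ has color at most $c_{b(v)}$.

**Lemma 1.** *The following are equivalent.*

*(i) There is an admissible block partition.*

*(ii) Every chordal graph with quotas at most $T$ and $\omega(V_t)\le k_t$ for all $t\le T$ has a $c$-bounded coloring.*

*(iii) $H_T$ has a $c$-bounded coloring.*

*Moreover, $H_T$ is chordal, has $\omega(V_t)=k_t$ for all $t\le T$, and has fewer than $2^{k_0+\dots+k_T}$ vertices.*

Colorings with an upper bound at each vertex are the $\mu$-colorings of Bonomo and Cecowski [2]. Choosing a block partition is a form of online bidding, where doubling gives the optimal deterministic ratio $4$ and a random offset gives $e$; see Chrobak et al. [4]. These strategies have been applied to max-coloring [6, 12] and to online assignment with nested eligibility sets [1], and (i)$\Rightarrow$(ii) is that familiar idea. We need the converse with no loss at all, because the answer to Problem 1 depends on the exact values of the binomial sums.

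### 3.2 Optimal Interventions with Quotas

**Theorem 1.** *Every instance satisfies $m^*\le L+3$, and a design with $L+3$ experiments can be found in polynomial time. An instance with clique bound $L$ and $m^*=L+3$ exists if and only if $L\ge24$.*

Without quotas, $m^*=L=\lceil\log\chi\rceil$, where $\chi$ is the chromatic number [3, 8]. With quotas in $\{0,\infty\}$, the optimum is $\lceil\log\chi\rceil$ or $\lceil\log(\chi+1)\rceil$ [9]. Later work controls a weighted total of the usage of the variables [10, 11]. In particular, Lindgren et al. [11] approximate this total within a factor $2+\varepsilon$ when at least $\log\chi+\log\log n+5$ experiments are allowed. That guarantee does not enforce positive quotas on individual variables, and we know of no earlier bound for general quotas.

### 3.3 The Size of the Worst Case

Let $N(L)$ be the least number of variables in an instance with clique bound $L$ and $m^*=L+3$. Let $\varphi=(1+\sqrt5)/2$, and let $h$ be the binary entropy function.

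**Theorem 2.** *As $L\to\infty$, we have $\log\log N(L)=(\eta+o(1))L$, where $\eta=h(\varphi^{-2})=0.9594\ldots$*

In particular, for large $L$, two extra experiments suffice for every instance with at most $2^{2^{0.95L}}$ variables.

The following informal picture explains the golden ratio. If the number of labels of weight at most $t$ grew exactly like $r^t$, two extra experiments would multiply it by $(1+1/r)^2$. Blocks of length $g$ would be admissible whenever $1+1/r\le r^g\le1+r$, and such a $g$ always exists. Singleton blocks would work for $r\ge\varphi$. For binomial sums, however, the growth rate decreases slowly, and it passes through $\varphi$ at $t\approx L/\varphi^2$. The block length has to change there, and too few labels are left to pay for the change. In a smaller graph we can split the vertices into groups that change at different times.

### 3.4 Computing a Design

**Theorem 3.** *There is a randomized polynomial time algorithm that returns a design for every instance, and with probability at least $1/2$ this design has at most $m^*+1$ experiments. Computing $m^*$ is NP-hard, even when all quotas are $1$ or $2$.*

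The algorithm combines dynamic programming on a clique tree, as in Yannakakis and Gavril [13], with randomized rounding of clique constraints, as in DeHaan and Friggstad [5]. We apply the first to small quotas and the second to large quotas in the same instance. The difficulty is to join the two at the price of a single experiment. We have not tried to reduce the degree of the polynomial. The hardness proof adapts the covering reduction of [13].

## A Proof of Lemma 1

The graph $H_T$ is chordal because it is built by joining cliques and gluing along cliques. Its clique number is $k_T$. For $t<T$, the set $V_t$ induces disjoint copies of $H_t$, so $\omega(V_t)=k_t$. If $H_T$ has $n_T$ vertices and $n_{-1}=0$, then
$$n_T+1\le k_T+1+2^{k_T}n_{T-1}\le2^{k_T}(n_{T-1}+1).$$
This proves the last sentence of the lemma, and (ii)$\Rightarrow$(iii).

For (i)$\Rightarrow$(ii), go through the blocks in order. For a block $[s,u]$, color the vertices with quota in $[s,u]$ using the next $k_u$ colors. A vertex of quota $t$ receives a color no larger than the load at $t$.

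We prove (iii)$\Rightarrow$(i) by induction on $T$, for all $c$ at once. For $T=0$, both statements say that $k_0\le c_0$.

Let $T>0$, and take a $c$-bounded coloring of $H_T$. Let $A$ consist of the $k_T-k_{T-1}$ vertices of $Q$ with the smallest colors. Let $c'_t$ count the colors in $\{1,\dots,c_t\}$ that do not appear on $A$. The copy of $H_{T-1}$ joined to $A$ avoids the colors of $A$. After deleting these colors and renumbering the rest, its coloring is $c'$-bounded.

By induction, $\{0,\dots,T-1\}$ has a partition that is admissible for $c'$, and hence for $c$. Let its last block be $[s,T-1]$, and let $U\le c'_s$ be its total load. There are two cases.

- Every color on $A$ is at most $c_s$. Then $U+k_T-k_{T-1}\le c_s$, so we may extend the last block to $[s,T]$.
- Some color on $A$ exceeds $c_s$. Then so does every color on $Q\setminus A$, and the colors counted by $c'_s$ appear nowhere on $Q$. Thus $U+k_T\le c'_s+k_T\le c_T$, so we may add the block $\{T\}$. ∎

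## B Proof of Theorem 1

From now on, for a given $m$, we write
$$k_t=B(m,t),\qquad S_t=\sum_{i\le t}k_i,\qquad r_t=k_t/k_{t-1}\quad(t\ge1).$$
Partial sums of a log-concave sequence are log-concave, so $r_t$ is non-increasing. Pascal's rule gives $B(m+1,t)=k_t+k_{t-1}$ for every integer $t$.

When proving upper bounds with $m=L$, we replace each quota by $\min(b(v),m)$. This only tightens the constraints, and $\omega(V_t)\le k_t$ still holds for $t\le m$.

### B.1 Three Extra Experiments Suffice

Let $m=L$ and $c_t=B(m+3,t)=k_t+3k_{t-1}+3k_{t-2}+k_{t-3}$. We show by induction that $[0,t]$ has an admissible partition of total load at most $3k_t$. For $t=-1$ the partition is empty.

For $t\ge0$, let $s\ge0$ be least with $3k_s\ge k_t$. Take the partition of $[0,s-1]$ and add the block $\{s\}$. The load at $s$ is at most $3k_{s-1}+k_s\le c_s$. If $s<t$, also add the block $[s+1,t]$. The load at $s+1$ is at most
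$$3k_{s-1}+k_s+k_t\le3k_{s-1}+4k_s\le c_{s+1}.$$
Since $3k_{s-1}<k_t$, the total load is at most $3k_t$. Taking $t=m$ and coloring as in Lemma 1 gives the design in polynomial time.

### B.2 Two Do Not Suffice When $L\ge24$

Now let $c_t=B(m+2,t)=k_t+2k_{t-1}+k_{t-2}$. If all blocks through $t$ are singletons, the load at $t$ is $S_t$, and
$$S_t-c_t=S_{t-3}-k_{t-1}.\tag{1}$$
If the first block with more than one element starts at $s$, the load at $s$ minus $c_s$ is at least
$$D_s(m):=S_{s-1}+k_{s+1}-c_s=k_{s+1}+S_{s-3}-k_s-k_{s-1}.\tag{2}$$

**Lemma 2.** *For all $m\ge24$ and $s\ge0$, we have $D_s(m)>0$.*

*Proof.* The right side of (2) is defined for all integers $s$. It satisfies $D_{-1}(m)=1$ and, by Pascal's rule, $D_s(m+1)=D_s(m)+D_{s-1}(m)$. So it is enough to treat $m=24$.

For $i\le7$ we have $\binom{24}{i+1}\ge2\binom{24}i$. Hence $k_{s+1}>2k_s$ and $D_s>0$ for $s\le7$. The next values are as follows.

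| $s$ | $k_s$ | $S_{s-3}$ | $D_s(24)$ |
|---|---|---|---|
| 7 | 536155 | | |
| 8 | 1271626 | 71058 | 842407 |
| 9 | 2579130 | 261109 | 950739 |
| 10 | 4540386 | 797264 | 714278 |
| 11 | 7036530 | 2068890 | 232660 |
| 12 | 9740686 | 4648020 | 107634 |
| 13 | 12236830 | 9188406 | 1408976 |
| 14 | 14198086 | 16224936 | |

For $s\ge14$ it is enough that $S_{s-3}>k_{s-1}$. The table shows this for $s=14$. For larger $s$ it follows from $S_{12}>2^{24}$. ∎

For $m\ge24$, therefore, only the partition into singletons can be admissible. By (1) and Lemma 1,
$$S_{T-3}>k_{T-1}\quad\Longrightarrow\quad H(k_0,\dots,k_T)\text{ has no design with }m+2\text{ experiments}.\tag{3}$$
The hypothesis holds for $T=m$, since $k_{m-3}$ and $k_{m-4}$ both exceed $2^{m-1}$. The set $V_0$ is independent because $k_0=1$. For any $T\ge1$, the clique bound is at most $m$ by Lemma 1, and at least $m$ because $\omega(V_1)=m+1$. So $L=m$ and $m^*=L+3$.

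### B.3 Two Suffice When $L\le23$

Keep $c_t=B(m+2,t)$. For $m\le5$ we have $S_{t-3}\le k_{t-1}$ for all $t\le m$, so singletons are admissible by (1).

For $6\le m\le23$, put $s=\min(\lceil m/2\rceil,11)$ and use the blocks
$$\{0\},\ \dots,\ \{s-1\},\quad[s,s+1],\quad[s+2,m].$$
For $m=6,\dots,23$, the values of $-D_s(m)$ are
$$6,\ 34,\ 27,\ 115,\ 108,\ 382,\ 402,\ 1231,\ 1410,\ 3780,\ 4639,\ 10687,\ 13980,\ 25510,\ 36030,\ 34856,\ 60140,\ 15218.$$
Thus the load at $s$ is at most $c_s$. In particular $S_s\le c_s$, that is, $S_{s-3}\le k_{s-1}$. By log-concavity, $S_{t-3}/k_{t-1}$ is non-decreasing in $t\ge1$, so the earlier singletons are also admissible. Finally, $c_{s+2}-c_s=\binom{m+3}{s+2}\ge2^m$ in each of these cases, which pays for the last block. ∎

## C Proof of Theorem 2

We first record some standard estimates. Comparing consecutive binomial coefficients gives
$$\frac{m+1}t-1\le r_t\le\frac{m+1}t\qquad(1\le t\le m).\tag{4}$$
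If $m\to\infty$ and $t/m\to\alpha\in(0,1]$, then
$$r_t\to\max\{1,(1-\alpha)/\alpha\}.\tag{5}$$
Indeed, $1/r_t=1-\binom mt/k_t$. The sum $k_t/\binom mt=\sum_j\binom m{t-j}/\binom mt$ tends to $\sum_j(\alpha/(1-\alpha))^j$ if $\alpha<1/2$, and to infinity otherwise. By compactness, (5) implies that $r_t-r_{t+1}\to0$ uniformly over $m/4\le t\le m$. Also, $\log k_t=(h(\alpha)+o(1))m$ when $\alpha\le1/2$.

Let $X$ be a sum of independent indicators with mean $\mu\le\bar\mu$, and let $0<\epsilon\le1$ and $z>0$. We use the Chernoff bounds
$$\Pr[|X-\mu|>\epsilon\bar\mu]\le2e^{-\epsilon^2\bar\mu/3},\qquad\Pr[X>(1+\epsilon)\mu+z]\le(1+\epsilon)^{-z},\qquad\Pr[X\ge z]\le(e\mu/z)^z.\tag{6}$$

In the rest of this section, $m=L$ is large and $c_t=B(m+2,t)$. Note that $(1-\alpha)/\alpha=\varphi$ exactly when $\alpha=\varphi^{-2}=0.3819\ldots$

### C.1 The Upper Bound on $N(L)$

Fix $\alpha\in(\varphi^{-2},1/2)$. Let $T=\lfloor\alpha m\rfloor$ and $\rho=(1-\alpha)/\alpha\in(1,\varphi)$. By (5),
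$$\liminf_{m\to\infty}\frac{S_{T-3}}{k_{T-1}}\ge\sum_{j\ge2}\rho^{-j}=\frac1{\rho^2-\rho}>1.$$
By (3) and Lemma 1, $\log\log N(m)\le\log S_T=(h(\alpha)+o(1))m$. Now let $\alpha$ decrease to $\varphi^{-2}$.

### C.2 The Lower Bound on $N(L)$

Fix $\alpha\in(0.38,\varphi^{-2})$ and let $a=\lfloor\alpha m\rfloor$. We show that $m+2$ experiments suffice whenever $k_a\ge C\log n$, for a constant $C=C(\alpha)$. This gives $\log\log N(m)\ge(h(\alpha)-o(1))m$, and the theorem follows by letting $\alpha$ increase to $\varphi^{-2}$.

**A family of partitions.** Let $q=1000$. For $a\le\tau\le m$ and $0\le j<q$, define a partition $P_{\tau,j}$ of $[0,m]$ by the last elements of its blocks. Every $u<\tau$ ends a block. In addition, for each integer $i\equiv j\pmod q$ with $e^{i/q}\ge k_\tau$, the largest $u\le m$ with $k_u\le e^{i/q}$ ends a block.

Fix $t\in[\tau,m]$ and put $r=r_{t+1}$. By (5), $1\le r\le1.632$. Let $\kappa(x)$ be the largest $k_u\le x$. For each $j$, the first threshold $e^{i/q}$ that is at least $k_t$ is smaller than $ek_t$, and it ends the block containing $t$. So the load at $t$, averaged over $j$, is at most $S_{\tau-1}$ plus
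$$\frac1q\sum_{i:\ 1\le e^{i/q}<ek_t}\kappa(e^{i/q})\ \le\ \int_0^{\ln k_t+1+1/q}\kappa(e^y)\,dy\ \le\ \left(e^{1+1/q}-(r-1-\ln r)\right)k_t.$$
The last step uses $\kappa(x)\le x$ everywhere and $\kappa(x)=k_t$ on $[k_t,k_{t+1})$.

On the other hand, $c_t/k_t=(1+1/r)^2+o(1)$ uniformly in $t$. The function
$$F(r)=(1+1/r)^2+r-1-\ln r-e$$
is decreasing on $[1,2]$, and $F(1.632)>0.024$. Since $e^{1+1/q}-e<0.003$, the average over $j$ of the load at $t\ge\tau$ is at most
$$S_{\tau-1}+c_t-0.02\,k_t.\tag{7}$$

**Averaging over the starting point.** Fix $\rho$ with $\varphi<\rho<(1-\alpha)/\alpha$, and put
$$\gamma=\min\left\{0.02,\ \frac12\Big(1-\frac1{\rho^2-\rho}\Big)\right\}>0,\qquad J=\lceil12/\gamma\rceil.$$
For large $m$, we have $r_t\ge\rho$ for $t\le a+J$, and $r_t\le2$ for $t\ge a$. By (1), $S_t\le c_t-2\gamma k_{t-1}$ for all $t<a+J$. In particular, $S_t\le c_t-\gamma k_t$ for $a\le t<a+J$.

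Consider the $qJ$ partitions $P_{\tau,j}$ with $a\le\tau<a+J$, and fix $t\ge a$. Those with $\tau>t$ have load $S_t$ at $t$. For the others we use (7). Since $\rho>3/2$, we have $S_{\tau-1}\le2k_\tau$, and these terms sum to at most $6k_t$ over the relevant $\tau\le t$. The average load at $t$ over all $qJ$ partitions is therefore at most
$$c_t-\gamma k_t+6k_t/J\le(1-\gamma/8)\,c_t,\tag{8}$$
where we used $c_t\le4k_t$.

**Splitting the vertices.** Each vertex of quota at least $a$ picks one of the $qJ$ pairs $(\tau,j)$, uniformly and independently. For each pair, and each block $[s,u]$ of $P_{\tau,j}$ with $s\ge a$, form the class of vertices that picked this pair and have quota in $[s,u]$.

A maximal clique contains at most $k_u$ candidates for this class. By (6), it contains more than $(1+\gamma/8)k_u/(qJ)$ members with probability $e^{-\Omega(k_a)}$. There are $O(n^2)$ pairs of a class and a maximal clique, as $m\le n$. If $C$ is large, some outcome avoids all these events.

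Give the vertices of each quota $t<a$ their own $k_t$ colors, in order of $t$. Then color the classes optimally with fresh colors, in order of $s$. A vertex of quota $t<a$ gets a color at most $S_t\le c_t$. A vertex of quota $t\ge a$ gets a color at most $1+\gamma/8$ times the average load at $t$. By (8), this is at most $c_t$. ∎

## D Proof of Theorem 3

Suppose that a design with $m\le n$ experiments exists. We show how to find one with $m+1$, with probability at least $1/2$. The algorithm tries every $m\le n$, checks the outputs, and returns the best valid design among them and the one from Theorem 1.

If $m$ is bounded, then so are the clique sizes and the number of labels, and dynamic programming on a clique tree is exact. So assume that $m$ is large. Replace each quota by $\min(b(v),m)$. Put $\Lambda=\lceil\log n\rceil$, $\delta=1/100$ and $c_t=B(m+1,t)=k_t+k_{t-1}$.

### D.1 Levels and Bands

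Choose $1=K_0<\dots<K_M=2^m$ from the top down, letting $K_{i-1}$ be the largest $k_t\le\frac23K_i$. Put $K_{-1}=0$, $\Delta_i=K_i-K_{i-1}$, and $R_i=K_i/K_{i-1}$ for $i\ge1$. Then $R_i\ge3/2$, so $\sum_{j\le i}K_j\le3K_i$.

The *level* $\ell(v)$ is the least $i$ with $K_i\ge k_{b(v)}$. Let $W_i=\{v:\ell(v)\le i\}$. Let $C_i=c_t$, where $t$ is least with $k_t>K_{i-1}$. With $m+1$ experiments, every vertex of level at least $i$ may use the first $C_i$ colors.

Let $i\ge1$, and let $t$ be as above. If $K_i=k_t$, then $R_i=r_t$ and $C_i=K_i+K_{i-1}$. Otherwise $k_{t+1}\le K_i<\frac32k_t$. Then (4) gives $t\ge m/4$, and so $r_t<1.6$. In this second case $R_i<3$ and $C_i\ge1.625\,k_t$. We draw two conclusions. First,
$$C_i\ge K_i+K_{i-1}/10\quad\text{for all }i.\tag{9}$$
Second, the ratios $R_i$ that exceed $3$ form an initial non-increasing run, on which $K_i=k_i$.

A *band assignment* is a map $\beta$ with $0\le\beta(v)\le\ell(v)$. Its *widths* are $w_i=\omega(\beta^{-1}(i))$. Coloring the bands in order with fresh colors gives a design with $m+1$ experiments, provided that
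$$w_0+\dots+w_i\le C_i\quad\text{for all }i.\tag{10}$$

In the assumed design, place the colors in $(K_{i-1},K_i]$ in band $i$. This is a band assignment with $w_i\le\Delta_i$. We use its existence in two ways.

*Linear programming.* We can compute probability distributions $(x_{v,i})_{i\le\ell(v)}$ with $\sum_{v\in Q}x_{v,i}\le\Delta_i$ for every $i$ and every maximal clique $Q$. Put $y_{v,i}=\sum_{j\le i}x_{v,j}$. Then $\sum_{v\in Q}y_{v,i}\le K_i$, and $y_{v,i}=1$ for $v\in W_i$.

*Dynamic programming.* If $K_i=O(\Lambda)$, we can compute a band assignment of $W_i$ with widths $w_j\le\Delta_j$. A state at a node of the clique tree of $G[W_i]$ is an assignment of that clique obeying the width bounds. Adjacent states must agree on common vertices. Choosing the bands from the top down shows that there are at most $\prod_{j\le i}2^{K_j}\le2^{3K_i}=n^{O(1)}$ states.

Let $s\ge1$ be least with $K_s\log R_s\ge16\Lambda$. If there is no such $s$, then $K_M=O(\Lambda)$ and dynamic programming solves the problem. Otherwise we distinguish two cases, using a sufficiently large absolute constant $R$.

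### D.2 The Case $R_s\le R$

Here $K_{s-1}\le28\Lambda$, and $R_i\le R$ for all $i\ge s$. Let $A$ be a constant that is large in terms of $R$, and let $a$ be least with $K_a\ge A\Lambda$. If $a$ does not exist, or if $a+100>M$, then again $K_M=O(\Lambda)$. Otherwise $K_{a+99}=O(\Lambda)$, and we compute an assignment $\beta_0$ of $W_{a+99}$ with widths $w_i\le\Delta_i$.

Each vertex $v$ independently picks a uniform $j\in\{a,\dots,a+99\}$. If $\ell(v)\le j$, it goes to band $\beta_0(v)$. Otherwise it samples $i$ from $x_v$ and goes to band $\max(i,j+1)$.

If all vertices used the same $j$, the expected number of vertices of a maximal clique in band $i$ would be at most $K_i$ for $i=j+1$, and at most $\Delta_i$ for other $i$. By linearity, the actual expectation is at most $\Delta_i+\delta K_{i-1}$.

Each band $i\le a$ is contained in the corresponding band of $\beta_0$. For $i>a$, the first bound in (6) shows that a further excess of $\delta K_{i-1}\ge\delta K_i/R$ has probability at most $n^{-4}$, when $A$ is large. So with probability $1-O(n^{-2})$, all widths satisfy $w_i\le\Delta_i+2\delta K_{i-1}$. Then $w_0+\dots+w_i\le K_i+6\delta K_{i-1}$, and (10) follows from (9).

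### D.3 The Case $R_s>R$

Put $\rho=R_s=r_s\le n+1$. By (4), $r_{s+j}\ge\rho/(j+1)-1$ for $1\le j\le3$. Hence $K_i=k_i$ and $C_i=K_i+K_{i-1}$ for $i\le s+2$, and $\rho/4\le R_{s+2}\le R_{s+1}\le\rho$.

Let $\tau=\lceil16\Lambda/\log\rho\rceil$. The choice of $s$ gives $K_{s-1}\le\tau\le K_s$, using $R_{s-1}\ge\rho$ if $s>1$.

**Placing $W_{s+1}$.** We find disjoint sets $Y_0,\dots,Y_s\subseteq W_{s+1}$, with union $Y$, such that:

- $W_{s-1}\subseteq Y$, and every vertex of $Y_i$ has level at least $i$;
- $\omega(Y_i)\le\Delta_i$ for $i<s$, and $\omega(Y_s)\le\tau-K_{s-1}$;
- $\omega(W_i\setminus Y)\le K_i-\tau$ for $i\in\{s,s+1\}$.

The vertices of $W_{s+1}$ with color at most $\tau$ in the assumed design provide such sets. All conditions can be checked clique by clique. Since $K_{s+1}\le\rho^2\tau$, a maximal clique of $G[W_{s+1}]$ has at most $(e\rho^2)^\tau$ possible intersections with $Y$. Each can be divided among the $Y_i$ in at most $2^{4\tau}$ permitted ways. This gives $\rho^{O(\tau)}=n^{O(1)}$ states, so dynamic programming finds the sets.

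Place $Y_i$ in band $i$, place $W_s\setminus Y$ in band $s$, and place the rest of $W_{s+1}$ in band $s+1$. No other vertex will enter the bands $i\le s$, so $w_i\le\Delta_i$ for these bands.

**Placing the other vertices.** Let $p=1/\lceil\sqrt\rho\,\rceil$. Put $p_i=0$ for $i\le s$, $p_{s+1}=p$, and $p_i=1-\delta$ for $i\ge s+2$. Each $v\notin W_{s+1}$ independently picks $\beta(v)\le\ell(v)$ so that
$$\Pr[\beta(v)\le i]=p_i\,y_{v,i}\qquad(i<\ell(v)).$$
This is possible because the right side is non-decreasing in $i$. Fix a maximal clique $Q$ of $G$.

*Band $s+1$.* Let $z=K_{s+1}-|Q\cap(W_{s+1}\setminus Y)|$. Then $z\ge\tau$, and also $z\ge\sum_{v\in Q\setminus W_{s+1}}y_{v,s+1}$. So the number of vertices of $Q$ that enter this band at random has mean at most $pz$. By the third bound in (6), it reaches $z$ with probability at most $(ep)^z\le\rho^{-\tau/4}\le n^{-4}$. Outside this event, $Q$ has at most $K_{s+1}$ vertices in band $s+1$.

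*Bands $i\ge s+2$.* Write $p'=p_{i-1}$, and note that
$$p'K_{i-1}\ge pK_{s+1}\ge\frac{\sqrt\rho}8K_s\ge\frac{2\sqrt\rho}{\log\rho}\,\Lambda.\tag{11}$$
Let $Q^=$ and $Q^>$ be the vertices of $Q$ with level equal to $i$ and greater than $i$. Let $X$ count the vertices of $Q^=$ placed below band $i$. Let $X'$ count the vertices of $Q^>$ placed in band $i$. Then
$$\mathbb EX=p'\sum_{v\in Q^=}y_{v,i-1}\le p'K_{i-1},\qquad\mathbb EX'\le(1-\delta)\sum_{v\in Q^>}(y_{v,i}-p'y_{v,i-1}).$$
By the first two bounds in (6) and by (11), when $R$ is large, each of the inequalities
$$X\ge\mathbb EX-\delta p'K_{i-1},\qquad X'\le(1+\delta)\mathbb EX'+\delta p'K_{i-1}$$
fails with probability at most $n^{-4}$. When both hold, the number of vertices of $Q$ in band $i$ is
$$|Q^=|-X+X'\le\sum_{v\in Q^=\cup Q^>}\big(x_{v,i}+(1-p')y_{v,i-1}\big)+2\delta p'K_{i-1}\le K_i-(1-2\delta)p'K_{i-1}.$$

**Summing the widths.** With probability $1-O(n^{-2})$, these bounds hold for all $Q$ and $i$. Using (11) again, we obtain
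$$w_{s+1}\le K_{s+1},\qquad w_{s+2}\le K_{s+2}-K_s,\qquad w_i\le\Delta_i+3\delta K_{i-1}\quad(i\ge s+3).$$
So $w_0+\dots+w_i$ is at most $K_i$ for $i\le s$, and at most $K_i+K_{i-1}=C_i$ for $i\in\{s+1,s+2\}$. For $i\ge s+3$ it is at most
$$K_i+K_{s+1}+9\delta K_{i-1}\le K_i+K_{i-1}/10,$$
because $R_{s+2}\ge100$. By (9), condition (10) holds. This completes the algorithm.

### D.4 Hardness

We reduce from vertex cover. Let $\Gamma$ be a graph on $m\ge3$ vertices, and let $g\le m$. Build an instance as follows.

1. Make $V(\Gamma)$ a clique of vertices of quota $2$. Join it to a clique $Z$ of $m+1-g$ vertices of quota $1$.
2. For each edge $uv$ of $\Gamma$, join $\{u,v\}$ to a new clique $P_{uv}$ of $\binom m2-1$ vertices of quota $2$.
3. Join each vertex of each $P_{uv}$ to its own new clique of $m+1$ vertices of quota $1$.

The graph is chordal and has polynomial size. With $m$ experiments there are $m+1$ labels of weight at most one, which we call *light*, and $\binom m2$ labels of weight two.

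In any design with $m$ experiments, step 3 forces all labels on $P_{uv}$ to have weight two. Hence $u$ or $v$ has a light label. Because of $Z$, at most $g$ vertices of $\Gamma$ have light labels. They form a vertex cover.

Conversely, take a vertex cover of size at most $g$. Give distinct light labels to its vertices and to $Z$. Give distinct labels of weight two to the rest of $V(\Gamma)$, which is possible since $\binom m2\ge m$. Each edge $uv$ of $\Gamma$ now carries at most one label of weight two, leaving enough for $P_{uv}$. The cliques of step 3 take the light labels.

Thus $m^*\le m$ if and only if $\Gamma$ has a vertex cover of size at most $g$. ∎
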